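\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\kc}{\kappa_{\mathrm c}}
\newcommand{\kg}{\kappa_{\mathrm g}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Decentralized Saddle-Point Learning\\ with Local Updates and Zero-Sum Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated and decentralized learning rely on local updates to save communication. On smooth Euclidean problems with arbitrarily heterogeneous data, however, the standard worst-case guarantees for local methods only match those of methods that communicate after every gradient. We show that minimax problems behave differently. We consider strongly-convex-strongly-concave problems with nonlinear coupling and block condition numbers $\kappa_x,\kappa_y,\kappa_{xy}$, and we determine their round complexity. With $K$ local gradient evaluations per round, it is
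\[
\Theta\Big(\Big(\tau\kc+\frac{\kg}{K}\Big)\log\frac1\epsilon\Big),\qquad
\kc=\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy},\qquad
\kg=\kc+\sqrt{\kappa_{xy}\sqrt{\kappa_x\kappa_y}}.
\]
Here $\tau=p^{-1/2}$ for fixed undirected networks with mixing rate $p$, and $\tau=p^{-1}$ for directed or time-varying ones. The proposed algorithm, SlideTrack, combines local updates with the zero-sum correction terms of gradient tracking. It is optimal in rounds and in gradient calls simultaneously, with no extra logarithmic factors. In particular, local updates remove the mixed term of the centralized oracle complexity from the communication cost, and they beat every minibatch method by a polynomial factor.
\end{abstract}

\section{Introduction}
In many learning systems the data stay on the devices that collected them. The devices train a common model by exchanging messages, either with a server or with their neighbors in a graph. Messages are usually far more expensive than gradients, so each node performs several \emph{local updates} between two exchanges. When the nodes have different data, these updates pull their models apart. \emph{Gradient tracking} counters this drift by adding to each local gradient a correction term, where the corrections sum to zero over the network. Ghiasvand et al.~\cite{ghiasvand} combined the two modules for decentralized minimax learning, with one correction term per player, and proved convergence for nonconvex-strongly-concave objectives.

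A basic question is whether local updates can save rounds in the worst case. For smooth strongly convex minimization they cannot, since accelerated gradient descent already meets the lower bound for local methods~\cite{arjevani}. The same holds for strongly-convex-strongly-concave (SC-SC) problems described by a single condition number, where minibatch mirror-prox is optimal~\cite{hou,beznosikov20}.

A single condition number describes a game poorly. The two players may be conditioned differently, and their interaction may be much weaker than their own curvature. The natural parameters are the block condition numbers $\kappa_x,\kappa_y,\kappa_{xy}$. In these terms, the centralized gradient complexity was recently shown to be $\Theta(\kg\log(1/\epsilon))$~\cite{podlipnova}, where
\begin{equation}\label{eq:kappas}
\kc:=\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy},\qquad
\kg:=\kc+\sqrt{\kappa_{xy}\sqrt{\kappa_x\kappa_y}}.
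\end{equation}
To our knowledge, the decentralized complexity has remained open. Optimal methods are known for a single condition number~\cite{kovalev22vi}. The method of~\cite{metelev} allows block constants, but it requires a bilinear coupling and loses a logarithmic factor. We settle the general problem.

\medskip\noindent\textbf{Contributions.}
We propose SlideTrack, a deterministic first-order method that reaches relative accuracy $\epsilon$ with $O(\tau\kc\log(1/\epsilon))$ rounds and $O(\kg\log(1/\epsilon))$ gradient calls per node, where $\tau$ is the network factor of Assumption~\ref{as:net}. The network may be directed and time-varying. No similarity between the nodes is assumed, and only the average objective needs to be SC-SC. We prove a matching lower bound on rounds for all deterministic first-order algorithms, with arbitrary queries and messages. Together with the centralized lower bound of~\cite{podlipnova}, this determines the round complexity for every number $K$ of local updates. For $\kappa_x=\kappa_y=\kappa$ and $\kappa_{xy}=\sqrt\kappa$, the server-based complexity is of order $\kappa^{1/2}\log(1/\epsilon)$ with local updates and $\kappa^{3/4}\log(1/\epsilon)$ without them.

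\section{Related Work}
\subsection{Federated Learning with Heterogeneous Data}
SCAFFOLD~\cite{scaffold} corrects client drift in the server-based setting, and K-GT~\cite{kgt} does so over a graph. ProxSkip~\cite{proxskip} shows that corrected local steps attain the accelerated round complexity, which they cannot improve~\cite{arjevani}. Local computation is known to give further savings when the objectives are nonsmooth~\cite{scaman18} or similar across nodes~\cite{beznosikov21}. Neither property is used here.

\subsection{Decentralized Minimization}
Lower bounds and optimal algorithms for smooth strongly convex problems are known for fixed networks~\cite{scaman17,kovalev20} and for time-varying ones~\cite{kovalev21}. We take Chebyshev mixing and the splitting of a hard chain between distant nodes from this literature. Our implicit storage of proximal centers is related to the error feedback in~\cite{kovalev21}.

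\subsection{Centralized Minimax Optimization}
Zhang, Hong and Zhang~\cite{zhz} proved a lower bound of order $\kc$. Wang and Li~\cite{wangli}, building on~\cite{linjinjordan}, obtained $\kg$ up to logarithms by accelerating each player in turn until the coupling is weak. Podlipnova et al.~\cite{podlipnova} removed the logarithms and proved that $\kg$ is necessary. They also count gradients of separable smooth terms separately. A consensus penalty on a fixed undirected graph is such a term, but mixing on a directed or changing graph does not return the gradient of a fixed function.

Our recursion follows the plan of~\cite{wangli} and uses several other known tools. These are the relative-error proximal criterion of Solodov and Svaiter~\cite{solodov}, contracted objectives~\cite{doikov}, one-sided acceleration of saddle problems~\cite{diag}, mirror-prox~\cite{nemirovski} and gradient sliding~\cite{lan,lanouyang}. What we add is a form of these reductions that acts on the correction terms together with the models. It needs only constant-accuracy mixing, and nesting it costs no logarithmic factor.

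\subsection{Decentralized and Federated Minimax Learning}
For a single condition number, lower bounds and optimal methods appear in~\cite{beznosikov20,kovalev22vi}, and Hou et al.~\cite{hou} give a local method that matches minibatch mirror-prox up to logarithms. Metelev et al.~\cite{metelev} treat block constants with bilinear coupling, and list their additional logarithm as a drawback. Luo et al.~\cite{luo} study a different model, in which the two players are on different machines.

The closest local method is ProxSkip-VIP~\cite{proxskipvip}, which uses a server. For $\ell$-star-cocoercive and $\mu$-strongly monotone local operators, it needs order $\sqrt{\ell/\mu}$ rounds and $\ell/\mu$ gradients per constant-factor gain. That paper reports $L/\mu$ rounds for minimax problems. If every local function is SC-SC, however, the argument for \eqref{eq:coco} below gives $\ell/\mu=O(\kc^2)$ after rescaling. The round count $\kc$ for this case therefore follows from their theorem, at the price of $\kc^2$ gradients. Table~\ref{tab} compares the results.

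\begin{table}[t]
\centering\small
\caption{Complexity of SC-SC problems with arbitrary heterogeneity. Constants and one logarithm of the accuracy are omitted, and $\kappa_{\max}=\max\{\kappa_x,\kappa_y,\kappa_{xy}\}$. A dagger marks further logarithmic factors. The ProxSkip-VIP row is our specialization of~\cite{proxskipvip}.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Method & Rounds & Gradients per node & Coupling & Network\\
\midrule
Minibatch version of~\cite{podlipnova} & $\kg$ & $\kg$ & general & server\\
ProxSkip-VIP~\cite{proxskipvip} & $\kc$ & $\kc^2$ & general & server\\
Kovalev et al.~\cite{kovalev22vi} & $\tau\kappa_{\max}$ & $\kappa_{\max}$ & general & fixed or varying\\
Metelev et al.~\cite{metelev} & $\tau\kc{}^{\dagger}$ & $\kc$ & bilinear & fixed or varying\\
SlideTrack (Theorem~\ref{thm:upper}) & $\tau\kc$ & $\kg$ & general & fixed or varying\\
\midrule
Lower bounds & $\tau\kc$ (Thm.~\ref{thm:lower}) & $\kg$~\cite{podlipnova} & general & fixed or varying\\
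\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}
A network of $n$ nodes solves
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\max_{y\in\R^q} f(x,y),\qquad f=\frac1n\sum_{i=1}^n f_i .
\end{equation}
Node $i$ has an exact gradient oracle for $f_i$. In round $t$, each node first makes oracle calls. It then sends a message to every $j$ with $(W_t)_{ij}>0$, where $W_t$ is the mixing matrix of that round. After the last round, node $i$ outputs a point $z_i=(x_i,y_i)$.

The local functions have block smoothness constants $L_x,L_y,L_{xy}$, and $f$ has strong convexity and concavity constants $\mu_x,\mu_y$. Section~\ref{sec:analysis} gives the formal assumptions. The condition numbers in \eqref{eq:kappas} are
\[
\kappa_x=\frac{L_x}{\mu_x}\ge1,\qquad \kappa_y=\frac{L_y}{\mu_y}\ge1,\qquad \kappa_{xy}=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}}.
\]

\subsection{Motivating example: Robust learning against a weak adversary}
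Suppose the nodes train a model $x$ against a shared perturbation $y$, with losses that are convex in $x$ and, after penalization, concave in $y$. Let each player have curvature at most $L$ and ridge parameter $\mu$, and let the interaction have strength $\lambda$ with $\mu\ll\lambda\ll L$. An analysis with one condition number gives $L/\mu$ rounds. The best centralized method gives $\kg\asymp\sqrt{\lambda L}/\mu$. We obtain $\kc\asymp\sqrt{L/\mu}+\lambda/\mu$, which is of smaller order than both.

\subsection{Convergence measure}
Let $z^*$ be the saddle point of $f$, let $z^0$ be the common initial point, and put $\|z\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2$. Define
\[
\zeta^2=\frac1n\sum_{i=1}^n\Big(\frac{\|\nabla_xf_i(z^*)\|^2}{\mu_x}+\frac{\|\nabla_yf_i(z^*)\|^2}{\mu_y}\Big),\qquad
\Delta^2=\|z^0-z^*\|_\mu^2+\frac{\zeta^2}{\kc^2}.
\]
The outputs form an \emph{$\epsilon$-solution} if $\frac1n\sum_i\|z_i-z^*\|_\mu^2\le\epsilon^2\Delta^2$. The upper and lower bounds both use this criterion. The algorithm needs no bound on $\zeta$. For a prescribed absolute accuracy, $\zeta$ enters the complexity only inside the logarithm.

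\subsection{Notation}
Node $i$ owns the $i$th column of $X=[x_1,\dots,x_n]$, of $Y=[y_1,\dots,y_n]$, and of their vertical stack $Z=(X;Y)$. Let $J=\frac1n\one\one^\top$. A matrix $C$ is \emph{zero-sum} if $C\one=0$, and $C\mapsto C(I-J)$ is the orthogonal projection onto the zero-sum matrices. Norms are Euclidean or Frobenius, except for the spectral norm $\|\cdot\|_2$. For a convex-concave function $\Lambda$ of $w=(u,v)$, we write
\[
Q_\Lambda(\bar w;w)=\Lambda(\bar u,v)-\Lambda(u,\bar v).
\]
The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only.

\section{Proposed Algorithm}\label{sec:alg}
We use $\sqrt{\mu_x}\,x$ and $\sqrt{\mu_y}\,y$ as variables. In the algorithm and in all proofs we thus have $\mu_x=\mu_y=1$ and smoothness constants $\kappa_x,\kappa_y,\kappa_{xy}$.

As in~\cite{ghiasvand}, the nodes keep zero-sum corrections $C\in\R^{d\times n}$ and $D\in\R^{q\times n}$ for the two players. We stack them as $S=(C;D)$. We let each player control \emph{the correction of its opponent}. That is, we put $u=(X,D)$ and $v=(Y,C)$, and define
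\begin{equation}\label{eq:lagr}
\cL(u,v)=\sum_{i=1}^nf_i(x_i,y_i)+\kc B(u,v),\qquad B(u,v)=\ip CX-\ip DY .
\end{equation}
This function is convex-concave on the space $\cW$ of all $w=(u,v)$ with zero-sum $C$ and $D$. With this grouping, accelerating either player weakens the nonlinear coupling and all of $B$ by the same factor. This is what keeps the number of rounds proportional to $\kc$.

SlideTrack takes inexact proximal steps on $\cL$, in the following sense.

\begin{definition}\label{def:step}
Let $0<\sigma\le1/3$. A \emph{$\sigma$-step} for a convex-concave function $\Lambda$ from $w_0$ is a pair $(\bar w,w^+)$ of points in its domain such that, for all $w$ in the domain,
\begin{equation}\label{eq:step}
Q_\Lambda(\bar w;w)\le\frac12\|w-w_0\|^2-\frac12\|w-w^+\|^2-\frac{1-\sigma}2\|\bar w-w_0\|^2 .
\end{equation}
\end{definition}
\noindent Taking $w=\bar w$ shows that
\begin{equation}\label{eq:close}
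\|\bar w-w^+\|^2\le\sigma\|\bar w-w_0\|^2 .
\end{equation}

Projecting onto $\cW$ would require exact averaging, so we store points in two ways. A point of $\cW$ is \emph{explicit} if each node knows its own columns. It is \emph{implicit} if each node knows its columns of some tuple $(X,D,Y,C)$ whose projection onto $\cW$ is that point. Linear combinations of implicit points are implicit. An implicit point can also serve as the coefficient of a linear function on $\cW$, with no error. In every routine below, $w_0$ and $\bar w$ are explicit and $w^+$ is implicit. There are four routines, and only the last one communicates.

\paragraph{Accelerate and Slide.}
These routines take $\sigma,\Lambda,w_0$ and an integer $N\ge1$. For $0\le k\le N$, set
\[
\alpha_k=\frac{2k}{N(N+1)},\qquad A_k=\sum_{j\le k}\alpha_j=\frac{k(k+1)}{N(N+1)},\qquad s_k=\sigma+(1-\sigma)A_k .
\]
Start from $\bar w_0=w_0^+=\hat w_0=w_0$. In iteration $k=1,\dots,N$, define
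\[
e_k=(e_k^u,e_k^v)=\frac{s_{k-1}w_{k-1}^++(1-\sigma)\alpha_kw_0}{s_k},\qquad
\big(\pi_k(u),\pi_k'(v)\big)=\frac{A_{k-1}\hat w_{k-1}+\alpha_k(u,v)}{A_k}.
\]
The routines differ in their choice of a function $\Lambda_k$, a weight $s_k'$ and a center $c_k=(c_k^u,c_k^v)$. \textsc{Accelerate} accepts any convex-concave $\Lambda$. \textsc{Slide} requires $\Lambda=H_1(u)-H_2(v)+\beta B(u,v)$ with $H_1,H_2$ convex.
\[
\begin{array}{llll}
\textsc{Accelerate}:&\Lambda_k=A_k\Lambda(\pi_k(u),v),&s_k'=A_k,&c_k=(e_k^u,v_0),\\[2pt]
\textsc{Slide}:&\Lambda_k=A_kH_1(\pi_k(u))-A_kH_2(\pi_k'(v))+\alpha_k\beta B(u,v),&s_k'=s_k,&c_k=e_k .
\end{array}
\]
Both then form the \emph{inner problem} $\tilde\Lambda_k$, defined by
\begin{equation}\label{eq:inner}
\tilde\Lambda_k\big(\sqrt{s_k}\,u,\sqrt{s_k'}\,v\big)=\Lambda_k(u,v)+s_k\ip{\bar u_{k-1}-c_k^u}{u}-s_k'\ip{\bar v_{k-1}-c_k^v}{v}.
\end{equation}
They obtain a $(\sigma/4)$-step for it from $(\sqrt{s_k}\,\bar u_{k-1},\sqrt{s_k'}\,\bar v_{k-1})$, and undo the scaling to get $(\bar w_k,w_k^+)$. They set $\hat w_k=(A_{k-1}\hat w_{k-1}+\alpha_k\bar w_k)/A_k$. The output is $(\hat w_N,w_N^+)$. Implicit points enter \eqref{eq:inner} only as linear coefficients.

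To accelerate the max player, we apply \textsc{Accelerate} to $(v,u)\mapsto-\Lambda(u,v)$. This exchange preserves both \eqref{eq:step} and the form of \eqref{eq:lagr}.

\paragraph{Freeze.}
This routine removes a weak interaction. Let $\Psi$ be a summand of $\Lambda$. First obtain a $(\sigma/12)$-step $(\bar w,w')$ from $w_0$ for
\[
\Lambda^\circ(u,v)=\Lambda(u,v)-\Psi(u,v)+\Psi(u,v_0)+\Psi(u_0,v).
\]
Then obtain a $(\sigma/12)$-step $(\tilde w,w^+)$, again from $w_0$, for
\[
\Lambda^\sharp(u,v)=\Lambda(u,\bar v)+\Lambda(\bar u,v).
\]
The output is $(\bar w,w^+)$.

\paragraph{Local.}
This routine is used when the players do not interact. In that case
\begin{equation}\label{eq:sep}
Q_\Lambda(\bar w;w)=H(\bar w)-H(w),\qquad H(w)=\sum_{i=1}^nh_i(z_i)+\ip GS,
\end{equation}
where each $h_i$ is convex with an $a$-Lipschitz gradient, and node $i$ knows the $i$th column of $G$.

Node $i$ first performs its \emph{local updates}. It runs \textsc{Accelerate} on $h_i$ alone, from its column of $Z_0$, with no max player and $N=\max\{1,\lceil4\sqrt a/\sigma\rceil\}$. Each inner problem is answered by one gradient step of unit step size, which is returned as both points of the pair. The nodes then update the \emph{corrections}:
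\begin{equation}\label{eq:track}
\bar S=S_0-G+GM,\qquad S^+=S_0-G(I-J).
\end{equation}
Here $M$ is the matrix of Proposition~\ref{prop:mix} with $\theta=\sqrt\sigma/2$, and $S^+$ is stored implicitly as $S_0-G$. The update of $\bar S$ has the form of the correction update in~\cite{kgt,ghiasvand}. It keeps $\bar S$ exactly zero-sum, even though $M$ averages only approximately.

Algorithm~\ref{alg} nests the routines to a fixed depth.

\begin{algorithm}[t]
\caption{SlideTrack}\label{alg}
\textbf{Parameters:} $\sigma_1=\frac1{25}$, $\sigma_2=\frac{\sigma_1}4$, $\sigma_3=\frac{\sigma_2}4$, $\sigma_4=\frac{\sigma_3}{12}$, $\sigma_5=\frac{\sigma_4}4$, $\sigma_6=\frac{\sigma_5}{12}$, and
\begin{gather*}
m=\max\{1,36\kappa_{xy}/\sigma_4\},\qquad m_x=\min\big\{m,\max\{1,\sqrt m\,(\kappa_x/\kappa_y)^{1/4}\}\big\},\qquad m_y=m/m_x,\\
N_x=\lceil2m_x/\sqrt{\sigma_1}\rceil,\qquad N_y=\lceil2m_y/\sqrt{\sigma_2}\rceil,\qquad N_s=\lceil72\kc/(m\sigma_4\sigma_6)\rceil .
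\end{gather*}
\textbf{Levels:} level $j$ runs with $\sigma=\sigma_j$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item \textsc{Accelerate} the min player with $N=N_x$. Inner problems go to level 2.
\item \textsc{Accelerate} the max player with $N=N_y$. Inner problems go to level 3.
\item \textsc{Freeze} the sum of the node functions. Send $\Lambda^\circ$ to level 4, and $\Lambda^\sharp$ to \textsc{Local} with $\sigma=\sigma_4$.
\item \textsc{Slide} with $N=N_s$. Inner problems go to level 5.
\item \textsc{Freeze} the multiple of $B$. Send both problems to \textsc{Local} with $\sigma=\sigma_6$.
\end{enumerate}
\begin{algorithmic}[1]
\State Initialize $w^{(0)}$ by $z_i=z^0$ for all $i$, $C=0$ and $D=0$.
\For{$j=1,\dots,\lceil\log_2(1/\epsilon)\rceil$}
\State Run level 1 on $36\cL$ from $w^{(j-1)}$ to get $(\bar w,w^+)$, and set $w^{(j)}=\bar w$.
\EndFor
\State Node $i$ outputs its column $z_i$ of the last iterate.
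\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}
We now state the assumptions and the guarantee for Algorithm~\ref{alg}.

\begin{definition}
A differentiable function $g(x,y)$ is \emph{$(a_x,a_y,b)$-smooth} if, for all $z=(x,y)$ and $z'=(x',y')$,
\begin{align*}
\|\nabla_xg(z)-\nabla_xg(z')\|&\le a_x\|x-x'\|+b\|y-y'\|,\\
\|\nabla_yg(z)-\nabla_yg(z')\|&\le b\|x-x'\|+a_y\|y-y'\|.
\end{align*}
We call $b$ its \emph{cross constant}.
\end{definition}

\begin{assumption}\label{as:net}
Each $W_t$ is nonnegative and doubly stochastic, and $\|W_t-J\|_2^2\le1-p$ for a known $p\in(0,1]$. In the \emph{general} network class we put $\tau=1/p$. In the \emph{fixed undirected} class, where all $W_t$ equal one symmetric matrix, we put $\tau=1/\sqrt p$.
\end{assumption}
\noindent The case $p=1$, where $W_t=J$, corresponds to learning with a server.

\begin{assumption}\label{as:smooth}
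Each $f_i$ is convex in $x$, concave in $y$, and $(L_x,L_y,L_{xy})$-smooth.
\end{assumption}

\begin{assumption}\label{as:strong}
The average $f$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, with $\mu_x,\mu_y>0$.
\end{assumption}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:net}--\ref{as:strong}, for every $\epsilon\in(0,1/2]$, SlideTrack outputs an $\epsilon$-solution using
\[
O\Big(\tau\kc\log\frac1\epsilon\Big)\ \text{rounds}\qquad\text{and}\qquad O\Big(\kg\log\frac1\epsilon\Big)\ \text{gradient calls per node}.
\]
Each message is one vector in $\R^{d+q}$. If a node may make at most $K\ge1$ gradient calls per round, then $O\big((\tau\kc+\kg/K)\log(1/\epsilon)\big)$ rounds suffice.
\end{theorem}

\begin{remark}
With $\kappa_{xy}=0$ and $\kappa_y=1$, the theorem recovers the optimal orders for minimization~\cite{kovalev20,kovalev21}. With $\kappa_x=\kappa_y=\kappa_{xy}$, it recovers the orders of~\cite{kovalev22vi} for deterministic unconstrained saddle problems.
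\end{remark}

\begin{remark}
The absolute constants produced by the nesting are very large, and we have not optimized them. The theorem identifies the complexity of the problem class. We make no claim about the practical speed of the method with these parameters.
\end{remark}

\subsection{Proof Sketch}
We state the intermediate results here and derive the theorem from them. Their full proofs are in Appendix~\ref{app:lemmas}. The first is standard~\cite{scaman17,kovalev21}.

\begin{proposition}\label{prop:mix}
For $\theta\in(0,1/2]$, in $O(\tau\log(1/\theta))$ consecutive rounds the nodes can compute $GM$ from $G$, for a matrix $M$ with $MJ=JM=J$ and $\|M-J\|_2\le\theta$.
\end{proposition}

All problems met in the recursion have the same form. Let $\cF(a_x,a_y,b,\beta)$ be the class of functions
\[
\Lambda(u,v)=\sum_{i=1}^ng_i(x_i,y_i)+\beta'B(u,v)+\ip{\ell}{w}+\text{const}\qquad\text{on }\cW,
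\]
where $\beta'\in[0,\beta]$ is known, $\ell$ is implicit, and each \emph{node function} $g_i$ is convex-concave and $(a_x,a_y,b)$-smooth, with a gradient that node $i$ can evaluate. The next three lemmas describe the routines.

\begin{lemma}\label{lem:acc}
\textsc{Accelerate} returns a $\sigma$-step for any convex-concave function on a product of two Euclidean spaces. \textsc{Slide} returns a $\sigma$-step for any function of its required form. Moreover:
\begin{enumerate}
\item[(a)] If \textsc{Accelerate} is run on $\Lambda\in\cF(a_x,a_y,b,\beta)$ with $N\ge2\lambda/\sqrt\sigma$ for some $\lambda>0$, its inner problems lie in $\cF(a_x/\lambda^2,a_y,b/\lambda,\beta/\lambda)$.
\item[(b)] If \textsc{Slide} is run on $\Lambda\in\cF(a,a,0,\beta)$, its inner problems lie in $\cF\big(\frac{4a}{\sigma N^2},\frac{4a}{\sigma N^2},0,\frac{2\beta}{\sigma N}\big)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:freeze}
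Let $\Lambda\in\cF(a_x,a_y,b,\beta)$. \textsc{Freeze} returns a $\sigma$-step in each of the following cases.
\begin{enumerate}
\item[(a)] $\Psi=\sum_ig_i$ and $b\le\sigma/12$. Then $\Lambda^\circ\in\cF(a_x,a_y,0,\beta)$.
\item[(b)] $\Psi=\beta'B$ and $\beta\le\sigma/12$. Then $\Lambda^\circ\in\cF(a_x,a_y,b,0)$.
\end{enumerate}
In both cases $\Lambda^\sharp\in\cF(a_x,a_y,0,0)$.
\end{lemma}

\begin{lemma}\label{lem:local}
For $\Lambda\in\cF(a,a,0,0)$, \textsc{Local} returns a $\sigma$-step. It uses one multiplication by $M$ and at most $1+4\sqrt a/\sigma$ gradients of each node function.
\end{lemma}

Combining these lemmas gives the cost of one outer iteration.

\begin{lemma}\label{lem:cost}
Level 1 of Algorithm~\ref{alg} returns a $\frac1{25}$-step for $36\cL$. It makes $O(\kc)$ calls to \textsc{Local} and $O(\kg)$ oracle calls per node.
\end{lemma}

It remains to show that one such step makes constant progress, although $\cL$ is only linear in the corrections. Let $F(Z)$ have columns $(\nabla_xf_i(z_i);-\nabla_yf_i(z_i))$. In the coordinates $(Z,S)$, the monotone field $(\nabla_u\cL,-\nabla_v\cL)$ on $\cW$ is
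\[
\cT(w)=\big(F(Z)+\kc S,\;-\kc Z(I-J)\big).
\]
It vanishes at the point $w^*\in\cW$ given by $Z^*=z^*\one^\top$ and $S^*=-F(Z^*)/\kc$. The factor $\kc$ in \eqref{eq:lagr} is chosen so that $\cT$ satisfies an error bound with an absolute constant.

\begin{lemma}\label{lem:error}
For all $w\in\cW$, we have $\|w-w^*\|\le9\|\cT(w)\|$.
\end{lemma}

\begin{lemma}\label{lem:half}
If $(\bar w,w^+)$ is a $\frac1{25}$-step for $36\cL$ from $w_0$, then $\|\bar w-w^*\|\le\frac12\|w_0-w^*\|$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The initialization gives $\|w^{(0)}-w^*\|^2=n\Delta^2$. By Lemmas~\ref{lem:cost} and~\ref{lem:half}, after $j=\lceil\log_2(1/\epsilon)\rceil$ iterations we have
\[
\frac1n\sum_i\|z_i-z^*\|^2\le\frac1n\|w^{(j)}-w^*\|^2\le4^{-j}\Delta^2\le\epsilon^2\Delta^2 .
\]
Only \textsc{Local} communicates, and by Proposition~\ref{prop:mix} each call takes $O(\tau)$ rounds. Lemma~\ref{lem:cost} now gives both counts. Under a limit of $K$ calls per round, a run of \textsc{Local} with $N$ oracle calls per node takes $\lceil N/K\rceil+O(\tau)$ rounds. Summing over all runs gives the last claim.
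\end{proof}

\section{Lower Bounds}
\subsection{Communication Rounds}
We consider all deterministic algorithms. A node's queries, messages and output may be arbitrary functions of what it has seen. The network and the constants are known, and the oracle may also return function values.

\begin{theorem}\label{thm:lower}
Fix constants with $\kc\ge3$, a mixing rate $p\in(0,1]$, and either network class. There is a network in that class with the following property. For all $T,K\ge1$ and every deterministic algorithm with $T$ rounds and at most $K$ oracle calls per node and round, some instance satisfying Assumptions~\ref{as:smooth} and~\ref{as:strong}, in sufficiently high dimension, has $\Delta>0$ and
\[
\|z_i-z^*\|_\mu^2\ge\frac{\Delta^2}{42}\exp\Big(-\frac{1920\,T/\tau+100}{\kc}\Big)\qquad\text{for every node }i .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It adapts the chain constructions of~\cite{arjevani,scaman17,zhz} and uses a resisting oracle~\cite{nemyud}. The bound does not depend on $K$. In the general class, the hard network is a single directed graph, so the factor $1/p$ is necessary even without time variation.

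\subsection{The Number of Local Updates}
For gradient calls we use the following result, which is the only external theorem that our claims depend on.

\begin{proposition}[{\cite[Theorem 2.4]{podlipnova}}]\label{prop:central}
Let $\max\{\kappa_x,\kappa_y,\kappa_{xy}\}\ge4$ and $\epsilon\in(0,1/2]$. Consider a first-order method that guarantees $\|z-z^*\|_\mu\le\epsilon\|z^0-z^*\|_\mu$ for every $(L_x,L_y,L_{xy})$-smooth, $\mu_x$-strongly convex and $\mu_y$-strongly concave function, in every dimension. In the worst case it makes
\[
\Omega\Big(\sqrt{\kappa_x+\kappa_y+\kappa_{xy}\sqrt{\kappa_x\kappa_y}+\kappa_{xy}^2}\;\log\frac1\epsilon\Big)=\Omega\Big(\kg\log\frac1\epsilon\Big)
\]
oracle calls, even if each call also returns the function value.
\end{proposition}

\begin{corollary}\label{cor}
There is an absolute constant $\epsilon_0>0$ such that the following holds for $\max\{\kappa_x,\kappa_y,\kappa_{xy}\}\ge4$, $\epsilon\le\epsilon_0$ and every $K\ge1$. Among deterministic algorithms with at most $K$ oracle calls per node and round, the least number of rounds that guarantees an $\epsilon$-solution on all networks of the class and all instances is
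\[
\Theta\Big(\Big(\tau\kc+\frac\kg K\Big)\log\frac1\epsilon\Big).
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. The hypothesis implies $\kc\ge3$, so Theorem~\ref{thm:lower} gives $T\ge\tau\kc\log(1/\epsilon)/1920$ for $\epsilon\le e^{-34}/42$. Next take $n=3$, $W_t=J$ and $f_1=f_2=f_3$. This network belongs to both classes for every $p$, and $\zeta=0$. One machine can simulate the algorithm with $3KT$ oracle calls and average the three outputs. Proposition~\ref{prop:central} then gives $3KT=\Omega(\kg\log(1/\epsilon))$.
\end{proof}

\begin{remark}
A \emph{minibatch method} evaluates all local gradients at one common point per round. By the same simulation, it needs $\Omega(\kg\log(1/\epsilon))$ rounds for every $n$, even with a server. Take $p=1$, $\kappa_x=\kappa_y=\kappa$ and $\kappa_{xy}=\sqrt\kappa$. SlideTrack then improves on the worst-case round count of every minibatch method by a factor of order $\kappa^{1/4}$. By Corollary~\ref{cor}, order $\kappa^{1/4}$ local updates per round are necessary and sufficient for this gain.
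\end{remark}

\section{Conclusion}
We determined the round complexity of decentralized SC-SC minimax optimization with general coupling, for every number of local updates, on fixed, directed and time-varying networks. The upper bound treats the zero-sum corrections of gradient tracking as variables of the game and accelerates them together with the models. As a result, the mixed term of nonlinear coupling is paid in local computation only. Our results concern exact gradients and unconstrained problems, and our round lower bound concerns deterministic algorithms. Whether the same round count is compatible with a linear speedup under gradient noise remains open.

\appendix
\section{Appendix}
\subsection{Proof of Intermediate Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
In the general class, let $M$ be the product of $k$ consecutive mixing matrices. Then $M-J$ is the product of the matrices $W_t-J$, so $\|M-J\|_2\le e^{-pk/2}$.

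In the fixed undirected class with $p<1$, put $\rho=\sqrt{1-p}$ and $M=\mathsf T_k(W/\rho)/\mathsf T_k(1/\rho)$, where $\mathsf T_k$ is the Chebyshev polynomial. The three-term recurrence computes $GM$ in $k$ rounds, and $MJ=JM=J$. The eigenvalues of $W$ on $\one^\perp$ lie in $[-\rho,\rho]$, so
\[
\|M-J\|_2\le\frac1{\mathsf T_k(1/\rho)}\le2\Big(\frac{1-\sqrt p}{1+\sqrt p}\Big)^{k/2}\le2e^{-k\sqrt p}.
\]
For $p=1$, take $M=W=J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
Let $\|w\|_k^2=s_k\|u\|^2+s_k'\|v\|^2$, with inner product $\ip\cdot\cdot_k$, and let $E_k=\|\bar w_k-\bar w_{k-1}\|_k^2$. Note that $s_0=\sigma$, $s_N=A_N=1$ and $\hat w_N=\sum_k\alpha_k\bar w_k$.

\emph{Step 1: one iteration.} In unscaled variables, \eqref{eq:step} for the inner problem reads
\[
Q_{\Lambda_k}(\bar w_k;w)+\ip{\bar w_{k-1}-c_k}{\bar w_k-w}_k\le\frac12\|w-\bar w_{k-1}\|_k^2-\frac12\|w-w_k^+\|_k^2-\frac{1-\sigma/4}2E_k .
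\]
Expanding the squares shows that this is the same as
\begin{equation}\label{eq:one}
Q_{\Lambda_k}(\bar w_k;w)\le\frac12\|w-c_k\|_k^2-\frac12\|w-w_k^+\|_k^2-\frac12\|\bar w_k-c_k\|_k^2+\frac\sigma8E_k\qquad\text{for all }w .
\end{equation}
Also, \eqref{eq:close} gives $\|\bar w_k-w_k^+\|_k^2\le\frac\sigma4E_k$.

\emph{Step 2: accumulated errors.} For $k\ge2$ we have $A_k\le3A_{k-1}$, and hence $\|\cdot\|_k^2\le3\|\cdot\|_{k-1}^2$. Since $\sigma\le1/3$,
\[
E_k\le2\|\bar w_k-w_{k-1}^+\|_k^2+6\|w_{k-1}^+-\bar w_{k-1}\|_{k-1}^2\le2\|\bar w_k-w_{k-1}^+\|_k^2+\frac12E_{k-1}.
\]
Moreover $E_1=\|\bar w_1-w_0^+\|_1^2$. Summing over $k$ gives
\begin{equation}\label{eq:errors}
\frac\sigma8\sum_{k=1}^NE_k\le\frac\sigma2\sum_{k=1}^N\|\bar w_k-w_{k-1}^+\|_k^2 .
\end{equation}

\emph{Step 3: telescoping.} Since $s_k=s_{k-1}+(1-\sigma)\alpha_k$, the two functions
\[
u\mapsto s_k\|u-e_k^u\|^2\qquad\text{and}\qquad u\mapsto s_{k-1}\|u-u_{k-1}^+\|^2+(1-\sigma)\alpha_k\|u-u_0\|^2
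\]
differ by a constant. Therefore
\begin{align}
&\sum_{k=1}^N\frac{s_k}2\Big(\|u-e_k^u\|^2-\|u-u_k^+\|^2-\|\bar u_k-e_k^u\|^2+\sigma\|\bar u_k-u_{k-1}^+\|^2\Big)\nonumber\\
&\quad=\frac12\|u-u_0\|^2-\frac12\|u-u_N^+\|^2-\frac{1-\sigma}2\sum_{k=1}^N\alpha_k\|\bar u_k-u_0\|^2+\sum_{k=1}^N\frac{\sigma s_k-s_{k-1}}2\|\bar u_k-u_{k-1}^+\|^2\nonumber\\
&\quad\le\frac12\|u-u_0\|^2-\frac12\|u-u_N^+\|^2-\frac{1-\sigma}2\|\hat u_N-u_0\|^2 .\label{eq:tele}
\end{align}
The last line uses $\sigma s_k\le\sigma\le s_{k-1}$ and Jensen's inequality. The same bound holds with $v$ in place of $u$.

\emph{Step 4: Slide.} Put $H(w)=H_1(u)+H_2(v)$. By convexity,
\[
Q_{\Lambda_k}(\bar w_k;w)\ge A_kH(\hat w_k)-A_{k-1}H(\hat w_{k-1})-\alpha_kH(w)+\alpha_k\beta Q_B(\bar w_k;w).
\]
Since $Q_B$ is linear in its first argument, the right-hand sides sum to $Q_\Lambda(\hat w_N;w)$. Sum \eqref{eq:one} over $k$, insert \eqref{eq:errors}, and apply \eqref{eq:tele} to both $u$ and $v$. This gives \eqref{eq:step} for $(\hat w_N,w_N^+)$.

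\emph{Step 5: Accelerate.} Fix $w=(u,v)$ and put $\bar v_{N+1}:=v$. Since \eqref{eq:one} holds at all points, we may apply it in iteration $k$ at $(u,\bar v_{k+1})$. Convexity in $u$ gives
\[
Q_{\Lambda_k}\big(\bar w_k;(u,\bar v_{k+1})\big)\ge A_k\Lambda(\hat u_k,\bar v_{k+1})-A_{k-1}\Lambda(\hat u_{k-1},\bar v_k)-\alpha_k\Lambda(u,\bar v_k).
\]
By concavity in $v$, the right-hand sides sum to at least $Q_\Lambda(\hat w_N;w)$. Now sum the upper bounds \eqref{eq:one} and insert \eqref{eq:errors}. The terms in $u$ are bounded by \eqref{eq:tele}. The terms in $v$ are
\begin{align*}
&\sum_{k=1}^N\frac{A_k}2\Big(\|\bar v_{k+1}-v_0\|^2-\|\bar v_{k+1}-v_k^+\|^2-\|\bar v_k-v_0\|^2+\sigma\|\bar v_k-v_{k-1}^+\|^2\Big)\\
&\quad=\frac12\|v-v_0\|^2-\frac12\|v-v_N^+\|^2-\frac12\sum_{k=1}^N\alpha_k\|\bar v_k-v_0\|^2+\frac{\sigma\alpha_1}2\|\bar v_1-v_0\|^2\\
&\qquad+\sum_{k=2}^N\frac{\sigma A_k-A_{k-1}}2\|\bar v_k-v_{k-1}^+\|^2\\
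&\quad\le\frac12\|v-v_0\|^2-\frac12\|v-v_N^+\|^2-\frac{1-\sigma}2\|\hat v_N-v_0\|^2 .
\end{align*}
Here we used $\sigma A_k\le A_{k-1}$ for $k\ge2$, and Jensen's inequality. This proves \eqref{eq:step}.

\emph{Step 6: the inner problems.} We have $\alpha_k^2/A_k\le4/N^2$, $\alpha_k\le2/N$ and $s_k\ge\sigma$. Thus $\omega_k:=\alpha_k/\sqrt{A_ks_k}\le2/(\sqrt\sigma N)$.

In \textsc{Accelerate}, the chain rule shows that the node functions of $\tilde\Lambda_k$ are $(\omega_k^2a_x,a_y,\omega_kb)$-smooth. Also $A_kB(\pi_k(u),v)=\alpha_kB(u,v)+A_{k-1}B(\hat u_{k-1},v)$. After scaling, the first term multiplies the coefficient of $B$ by $\omega_k$. The second term is linear, and its coefficient is available because $\hat u_{k-1}$ is explicit. This proves (a).

In \textsc{Slide}, a zero cross constant means that each $g_i$ is a convex function of $x_i$ minus a convex function of $y_i$. So $\Lambda$ has the required form. Both diagonal constants are multiplied by $\omega_k^2$, and the coefficient of $B$ is multiplied by $\alpha_k/s_k\le2/(\sigma N)$. This proves (b).

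In both routines, $\hat w_k$ is a convex combination of explicit points and is therefore explicit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
Fixing one argument of $g_i$ preserves the diagonal constant in the other argument. Fixing one argument of $B$ at an explicit point gives a linear function with an implicit coefficient. This proves the class memberships.

Put $\delta=\sigma/12$. In both cases $\Psi$, as a function of $(u,v)$, has cross constant at most $\delta$. Let $R=\Lambda-\Lambda^\circ$, so that $R(u,v)=\Psi(u,v)-\Psi(u,v_0)-\Psi(u_0,v)$. The function $R(\bar u,\cdot)$ is $\delta\|\bar u-u_0\|$-Lipschitz, and $R(\cdot,\bar v)$ is $\delta\|\bar v-v_0\|$-Lipschitz. By Cauchy--Schwarz,
\[
Q_R(\bar w;\tilde w)=\big[R(\bar u,\tilde v)-R(\bar u,\bar v)\big]+\big[R(\bar u,\bar v)-R(\tilde u,\bar v)\big]\le\delta\|\bar w-w_0\|\,\|\bar w-\tilde w\|.
\]
Let $r=\|\bar w-w_0\|$ and $t=\|\tilde w-w'\|$. By \eqref{eq:close}, $\|\bar w-w'\|\le r$. Hence $\|\bar w-\tilde w\|\le r+t$ and $\|\tilde w-w_0\|\le2r+t$. Applying \eqref{eq:step} for $\Lambda^\circ$ at $\tilde w$ gives
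\[
Q_\Lambda(\bar w;\tilde w)\le\frac12\|\tilde w-w_0\|^2-\frac{t^2}2-\frac{1-\delta}2r^2+\delta r(r+t).
\]
The definition of $\Lambda^\sharp$ and the second step give, for all $w$,
\[
Q_\Lambda(\bar w;w)-Q_\Lambda(\bar w;\tilde w)=Q_{\Lambda^\sharp}(\tilde w;w)\le\frac12\|w-w_0\|^2-\frac12\|w-w^+\|^2-\frac{1-\delta}2\|\tilde w-w_0\|^2 .
\]
Adding the two, $Q_\Lambda(\bar w;w)$ exceeds $\frac12\|w-w_0\|^2-\frac12\|w-w^+\|^2-\frac12r^2$ by at most
\[
\frac\delta2r^2+\frac\delta2(2r+t)^2+\delta r(r+t)-\frac{t^2}2\le6\delta r^2+\frac{3\delta-1}2t^2\le\frac\sigma2r^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
For this class, $\Lambda=H_1(u)-H_2(v)$ with $H_1,H_2$ convex, and $H=H_1+H_2$ has the form \eqref{eq:sep} up to a constant. Both sides of \eqref{eq:step} are sums over the blocks $z_1,\dots,z_n$ and $S$. It suffices to treat each block.

For the block $z_i$, Step 6 of the proof of Lemma~\ref{lem:acc} shows that each inner problem is a convex function $h$ whose gradient has Lipschitz constant at most $4a/(\sigma N^2)\le\sigma/4$. For $\bar z=z_0-\nabla h(z_0)$ and any $z$,
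\[
h(\bar z)-h(z)\le\ip{z_0-\bar z}{\bar z-z}+\frac\sigma8\|\bar z-z_0\|^2=\frac12\|z-z_0\|^2-\frac12\|z-\bar z\|^2-\frac{1-\sigma/4}2\|\bar z-z_0\|^2 .
\]
So $(\bar z,\bar z)$ is a $(\sigma/4)$-step. By Lemma~\ref{lem:acc}, node $i$ obtains a $\sigma$-step for $h_i$ with $N$ gradients.

For the block $S$, both matrices in \eqref{eq:track} are zero-sum, because $M\one=\one$. For every zero-sum $S$,
\[
\ip G{\bar S-S}=\ip{S_0-S^+}{\bar S-S}=\frac12\|S-S_0\|^2-\frac12\|S-S^+\|^2-\frac12\|\bar S-S_0\|^2+\frac12\|\bar S-S^+\|^2 .
\]
Since $J(M-J)=0$, we have $\bar S-S^+=G(M-J)=(S_0-S^+)(M-J)$. Hence
\[
\|\bar S-S^+\|\le\theta\big(\|S_0-\bar S\|+\|\bar S-S^+\|\big).
\]
With $\theta=\sqrt\sigma/2\le1/2$, this gives $\|\bar S-S^+\|^2\le\sigma\|\bar S-S_0\|^2$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
We have $36\cL\in\cF(36\kappa_x,36\kappa_y,36\kappa_{xy},36\kc)$, together with $m_x,m_y\ge1$ and $m_xm_y=m$. Apply Lemma~\ref{lem:acc}(a) once for each player. Every problem at level 3 then lies in
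\[
\cF\big(a,a,\sigma_4,36\kc/m\big),\qquad a=36\max\{\kappa_x/m_x^2,\kappa_y/m_y^2\}.
\]
Since $\sigma_4=\sigma_3/12$, Lemma~\ref{lem:freeze}(a) applies. It sends a problem in $\cF(a,a,0,0)$ to \textsc{Local}, and a problem in $\cF(a,a,0,36\kc/m)$ to level 4. By Lemma~\ref{lem:acc}(b) and the choice of $N_s$, the problems at level 5 lie in $\cF(a',a',0,\sigma_6)$, where $a'=4a/(\sigma_4N_s^2)$. Since $\sigma_6=\sigma_5/12$, Lemma~\ref{lem:freeze}(b) applies and sends two problems in $\cF(a',a',0,0)$ to \textsc{Local}. Going back up the levels, Lemmas~\ref{lem:acc}--\ref{lem:local} show that level $j$ returns a $\sigma_j$-step.

Level 3 is called $N_xN_y=O(m)$ times, with $m=O(1+\kappa_{xy})=O(\kc)$. Each of these calls runs \textsc{Local} $2N_s+1=O(1+\kc/m)$ times. The total is $O(\kc)$.

Each call of level 3 uses $O(1+\sqrt a+N_s(1+\sqrt{a'}))=O(N_s+\sqrt a)$ gradients of node functions per node. Affine substitutions do not change the cost of a gradient, and each of the two \textsc{Freeze} levels at most doubles it. So each such gradient costs at most four oracle calls. The total per node is
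\[
O\big(mN_s+m\sqrt a\big)=O\big(\kc+m_y\sqrt{\kappa_x}+m_x\sqrt{\kappa_y}\big).
\]
If $\kappa_x\ge m^2\kappa_y$, then $(m_x,m_y)=(m,1)$, and the last two terms sum to at most $2\sqrt{\kappa_x}$. If $\kappa_y\ge m^2\kappa_x$, they sum to at most $2\sqrt{\kappa_y}$ in the same way. Otherwise each equals $\sqrt m\,(\kappa_x\kappa_y)^{1/4}$. In all cases the total is $O(\kg)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Put $t=\|\cT(w)\|$ and $\kappa=\max\{\kappa_x,\kappa_y\}$. Because $S-S^*$ is zero-sum and $Z^*(I-J)=0$,
\[
\gamma:=\ip{F(Z)-F(Z^*)}{Z-Z^*}=\ip{\cT(w)}{w-w^*}\le t\|w-w^*\|.
\]
Consider the function
\[
V(Z)=\sum_{i=1}^n\big[f_i(x_i,y^*)-f_i(x^*,y_i)\big]-\ip{F(Z^*)}{Z-Z^*}.
\]
It is convex, has a $\kappa$-Lipschitz gradient, and attains its minimum $0$ at $Z^*$. By convexity and concavity of the $f_i$, the sum in this definition is at most $\ip{F(Z)}{Z-Z^*}$. Hence $0\le V(Z)\le\gamma$ and $\|\nabla V(Z)\|\le\sqrt{2\kappa\gamma}$. The cross constant gives $\|F(Z)-F(Z^*)-\nabla V(Z)\|\le\kappa_{xy}\|Z-Z^*\|$, so
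\begin{equation}\label{eq:coco}
\|F(Z)-F(Z^*)\|\le\sqrt{2\kappa\gamma}+\kappa_{xy}\|Z-Z^*\|.
\end{equation}

Let $e=\|Z-ZJ\|$. The second block of $\cT$ gives $e\le t/\kc$. By Assumption~\ref{as:strong} and the smoothness of $V$,
\[
\frac12\|ZJ-Z^*\|^2\le V(ZJ)\le\gamma+e\sqrt{2\kappa\gamma}+\frac\kappa2e^2=\frac12\big(\sqrt{2\gamma}+\sqrt\kappa\,e\big)^2 .
\]
Since $\sqrt\kappa+1\le\kc$, it follows that
\[
\|Z-Z^*\|\le\sqrt{2\gamma}+(\sqrt\kappa+1)e\le\sqrt{2\gamma}+t .
\]
The first block of $\cT(w)$ equals $F(Z)-F(Z^*)+\kc(S-S^*)$. By \eqref{eq:coco},
\[
\kc\|S-S^*\|\le(\sqrt\kappa+\kappa_{xy})\sqrt{2\gamma}+(1+\kappa_{xy})t\le\kc\big(\sqrt{2\gamma}+t\big).
\]
Therefore $\|w-w^*\|^2\le2(\sqrt{2\gamma}+t)^2\le8t\|w-w^*\|+4t^2$. This gives $\|w-w^*\|\le(4+\sqrt{20})t\le9t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Let $w_P$ be the saddle point of $36\cL+\frac12\|u-u_0\|^2-\frac12\|v-v_0\|^2$ on $\cW$, so that $36\cT(w_P)=w_0-w_P$. Monotonicity gives $\ip{w_0-w_P}{w_P-w^*}\ge0$, and hence $\|w_P-w_0\|\le\|w_0-w^*\|$. Lemma~\ref{lem:error} gives $\|w_P-w^*\|\le\frac14\|w_P-w_0\|$.

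By convexity and concavity,
\[
Q_{36\cL}(\bar w;w_P)\ge\ip{w_0-w_P}{\bar w-w_P}=\frac12\|w_P-w_0\|^2+\frac12\|\bar w-w_P\|^2-\frac12\|\bar w-w_0\|^2 .
\]
Comparing with \eqref{eq:step} at $w=w_P$ gives $\|\bar w-w_P\|\le\frac15\|\bar w-w_0\|$. By the triangle inequality, $\|\bar w-w_P\|\le\frac14\|w_P-w_0\|$. Thus $\|\bar w-w^*\|\le\frac12\|w_P-w_0\|\le\frac12\|w_0-w^*\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
By rescaling, translating and, if necessary, exchanging the players, we may assume $\mu_x=\mu_y=1$, $z^0=0$ and $\kappa_x\ge\kappa_y$.

\paragraph{The network.}
Let $h=\max\{1,\lfloor\tau/12\rfloor\}$, so that $h\ge\tau/24$. Put $n=3h$, $\mathcal A=\{1,\dots,h\}$ and $\mathcal B=\{2h+1,\dots,3h\}$. We choose one matrix $W$ for all rounds, such that every directed path from $\mathcal A$ to $\mathcal B$ has at least $h$ edges. If $\tau<12$, take $W=J$. Otherwise $n\le\tau/4$, and we distinguish the two classes.

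In the fixed undirected class, let $W$ be $I$ minus one quarter of the Laplacian of the path $1,\dots,n$. Its eigenvalues are $\cos^2(\pi k/2n)$ for $0\le k<n$. Hence $\|W-J\|_2^2\le1-\sin^2(\pi/2n)\le1-n^{-2}\le1-p$.

In the general class, let $W=(I+P)/2$, where
\[
P_{ij}=\frac{n-i}n\,\mathbb 1_{\{j=i+1\}}+\frac{i-1}n\,\mathbb 1_{\{j=i\}}+\frac1n\,\mathbb 1_{\{j=1\}} .
\]
The matrix $P$ is doubly stochastic, and each edge increases the index by at most one. For $v\perp\one$,
\[
\ip v{(I-P)v}=\frac12\sum_{i,j}P_{ij}(v_i-v_j)^2\ge\frac1{2n}\sum_i(v_i-v_1)^2\ge\frac{\|v\|^2}{2n}.
\]
Since $\|P\|_2\le1$, we get $\|Wv\|^2\le\frac12(\|v\|^2+\ip v{Pv})\le(1-\frac1{4n})\|v\|^2\le(1-p)\|v\|^2$.

\paragraph{The functions.}
Let $N=\lceil T/h\rceil$, $m=4N$ and $d=q=2n(KT+1)+m$. We will choose orthonormal vectors $o_1,\dots,o_m\in\R^d$. Put $a=(\kappa_x-1)/2$, $b=\kappa_{xy}/\sqrt2$ and $\xi_0=1$. For $1\le k\le m$, define
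\[
\xi_k=\ip{o_k}x,\qquad\eta_k=\ip{o_k}y,\qquad\delta_k=\xi_{k-1}-\xi_k,\qquad\phi_k=\frac a2\delta_k^2+b\,\eta_k\delta_k .
\]
Every $f_i$ contains the term $\frac12\|x\|^2-\frac12\|y\|^2$. Nodes in $\mathcal A$ add $\sum_{k\text{ odd}}\phi_k$, and nodes in $\mathcal B$ add $\sum_{k\text{ even}}\phi_k$. For either parity, the linear part of $x\mapsto(\delta_k)_k$ has norm at most $\sqrt2$. Each $f_i$ is therefore $(\kappa_x,1,\kappa_{xy})$-smooth, $1$-strongly convex and $1$-strongly concave, so Assumptions~\ref{as:smooth} and~\ref{as:strong} hold.

\paragraph{The solution.}
The average is $f=\frac12\|x\|^2-\frac12\|y\|^2+\frac13\sum_k\phi_k$. Maximizing over $y$ gives $\eta_k=b\delta_k/3$ and leaves
\[
\frac12\|x\|^2+\frac\nu2\sum_k\delta_k^2,\qquad\nu=\frac a3+\frac{b^2}9=\frac{\kappa_x-1}6+\frac{\kappa_{xy}^2}{18}\le\frac{\kc^2}6 .
\]
By $\kc\ge3$ and Cauchy--Schwarz, $\kc/3\le\kc-2\le2\sqrt{\kappa_x-1}+\kappa_{xy}\le\sqrt{42\nu}$. Let $r\in(0,1)$ solve $r=\nu(1-r)^2$. Then
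\begin{equation}\label{eq:r}
\log(1/r)\le r^{-1/2}-r^{1/2}=\nu^{-1/2}\le20/\kc .
\end{equation}
Both $x^*$ and $y^*$ lie in the span of the $o_k$. The optimality conditions are $\xi_k=\nu(\delta_k-\delta_{k+1})$, with $\delta_{m+1}=0$. Their solution is
\[
\xi_k^*=\frac{r^k+r^{2m+1-k}}{1+r^{2m+1}},
\]
which satisfies $r^k\le\xi_k^*\le2r^k$ and $0\le\delta_k^*\le(1-r)r^{k-1}$.

Put $\Gamma=\sum_{k=1}^mr^{2k-1}$. Then $\|x^*\|^2\le4\Gamma$ and $\|y^*\|^2=b^2\|\delta^*\|^2/9\le\nu\|\delta^*\|^2\le\Gamma$. Since $a\delta_k^*+b\eta_k^*=3\nu\delta_k^*$,
\[
\|\nabla f_i(z^*)\|\le\|z^*\|+3\sqrt2\,\nu\|\delta^*\|+b\|\delta^*\|\le\big(\sqrt5+\sqrt3\,\kc+3\big)\sqrt\Gamma\le4\kc\sqrt\Gamma .
\]
Hence $0<\Delta^2\le21\Gamma$.

\paragraph{The resisting oracle.}
Let $f_i^{[k]}$ be $f_i$ with $o_{k+1},\dots,o_m$ replaced by zero. Suppose both parts of a query $(x,y)$ are orthogonal to $o_{k+1},\dots,o_m$. Then every $\phi_l$ with $l\ge k+2$ vanishes at the query, together with its gradient. If node $i$ does not hold $\phi_{k+1}$, it follows that $f_i$ and $f_i^{[k]}$ have the same value and gradient there.

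Split the rounds into $N$ epochs of at most $h$ rounds. In epoch $j$, answer nodes in $\mathcal A$ according to $f_i^{[2j-1]}$, and nodes in $\mathcal B$ according to $f_i^{[2j-2]}$. The functions of the other nodes do not involve the $o_k$. We choose the vectors as follows, each orthogonal to those already chosen. Orthogonality to a query means orthogonality to both of its parts.

At the start of epoch $j$, the vectors $o_1,\dots,o_{2j-2}$ are fixed. An answer given to $\mathcal A$ during this epoch needs $h$ exchanges to reach $\mathcal B$. The queries of $\mathcal B$ in this epoch are therefore already determined. Choose $o_{2j-1}$ orthogonal to these queries and to all queries of earlier epochs. Run the epoch, and then choose $o_{2j}$ orthogonal to all queries so far. After the last epoch, choose $o_{2N+1},\dots,o_m$ orthogonal to all queries and outputs. The dimension $d$ is large enough for all these choices.

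Queries of $\mathcal A$ in epoch $j$ are orthogonal to $o_k$ for $k\ge2j$, and $\mathcal A$ does not hold $\phi_{2j}$. Queries of $\mathcal B$ in epoch $j$ are orthogonal to $o_k$ for $k\ge2j-1$, and $\mathcal B$ does not hold $\phi_{2j-1}$. All answers thus agree with the final functions $f_i$, and the simulated run is the actual run of the algorithm on this instance.

\paragraph{The error.}
Every output is orthogonal to $o_{2N+1},\dots,o_{4N}$. Hence
\[
\|z_i-z^*\|^2\ge\sum_{k=2N+1}^{4N}r^{2k}=r^{4N+1}\sum_{k=1}^{2N}r^{2k-1}\ge\frac\Gamma2\,r^{4N+1}\ge\frac{\Delta^2}{42}\,r^{4N+1}.
\]
Finally, $4N+1\le4T/h+5\le96T/\tau+5$, and \eqref{eq:r} gives the stated bound. \hfill$\Box$

\end{document}
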